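# On the Second-Order Term of the Minimax Risk Under Weighted MSE for General Models, Targets and Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—To first order, the minimax weighted MSE of a regular parametric model is the largest Cramér–Rao bound over the parameter set. This paper determines the order of the next term, up to $O(n^{-2})$, for every regular model with analytic Fisher information, every analytic target and weight, and every compact subanalytic parameter set. Nuisance parameters, corners, cusps, non-isolated worst points and sets that shrink with $n$ are all allowed. The answer is a geometric modulus, built from the sub-Riemannian balls of the efficient directions, and its exponent is always rational. Under a transversality condition we also obtain the exact constant and an estimator that attains it. The exponent is then given by a degree that depends on Lie brackets. Finally, Stein's reduction to a least favorable submodel remains valid at second order for scalar targets, but fails for vector targets. For a two-dimensional target, every submodel of positive codimension can be strictly easier than the full model.**

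## I. Introduction

### A. Motivation

Let $x_1,\dots,x_n$ be i.i.d. with density $p(x;\theta)$, where $\theta$ lies in a known compact set $\mathcal D\subset\mathbb R^l$. For a target $g(\theta)\in\mathbb R^k$ and a positive-definite weight $W(\theta)$, the risk and the minimax risk are

$$\mathcal R(\theta,\hat g)=\mathbb E_\theta\big[(\hat g-g(\theta))^{\mathrm T}W(\theta)(\hat g-g(\theta))\big],\qquad r_n(\mathcal D)=\inf_{\hat g}\sup_{\theta\in\mathcal D}\mathcal R(\theta,\hat g).\tag{1}$$

Let $J$ be the Fisher information and $\dot g$ the Jacobian of $g$. Put

$$V=\operatorname{tr}(W\dot gJ^{-1}\dot g^{\mathrm T}),\qquad V^*=\max_{\mathcal D}V,\qquad \delta_n(\mathcal D)=V^*-n\,r_n(\mathcal D).\tag{2}$$

If $\mathcal D$ is the closure of its interior, then $nr_n\to V^*$, and the maximum likelihood estimator attains this limit. The value of knowing $\mathcal D$ is therefore measured by the second-order gain $\delta_n$.

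Peng, Li and Huang [1] asked how $\delta_n$ behaves in a general model. For $g(\theta)=\theta$ they stated that $\delta_n$ has order $n^{-d/(d+2)}$. Their $d$ is the smallest order of vanishing of $V^*-V$ along the lines through the worst point in the directions of the rows of $W^{1/2}J^{-1}$.

These rows are the right objects, but they must be read as *vector fields*. Orders along lines miss mixed derivatives and the shape of $\mathcal D$. With nuisance parameters, they also miss the directions that the fields generate through their Lie brackets. Section III-C shows that each of these effects can change the exponent. This paper gives a law that accounts for all three.

### B. Main Contributions

- *A general rate law (Theorem 9).* Up to $O(1/n)$, the gain $\delta_n$ is comparable to a geometric modulus $\omega_{\mathcal D}(n^{-1/2})$. This holds uniformly over families of sets, with no assumption on the maximizers of $V$ or on the smoothness of the boundary. For fixed $\mathcal D$ the modulus has order $n^{-\alpha}$ with $\alpha$ rational. Every rational $\alpha\in(0,1)$ occurs.
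- *The exact constant (Theorem 10).* Under a transversality condition, $\delta_n\sim\kappa n^{-d/(d+2)}$ whenever the nonholonomic degree $d$ is finite. The constant $\kappa$ is a ground-state energy on a nilpotent group, and an explicit residual estimator attains it. The maximum of $V$ may be degenerate and non-isolated.
- *Least favorable submodels (Theorem 12).* For scalar targets, curves are as hard as the full model at second order. For vector targets, Lie brackets obstruct such a reduction, and the dimension of a hardest submodel cannot be bounded in terms of $k$.

### C. Related Works

Second-order minimax theory goes back to Bickel [3] and Levit [4], [5]. They related the $n^{-2}$ term to a principal eigenvalue when the first-order risk is constant or has been normalized away. Estimators built from the logarithmic derivative of a positive solution come from that work. Landsman and Levit [6] identified the governing vector field for one nuisance parameter. Butler and Levit [7] found a sub-Laplacian in the $n^{-2}$ term for maps of compact manifolds observed in Gaussian noise, working with fixed smooth priors. For the unnormalized risk (1), the least favorable priors concentrate as $n$ grows, and the second-order term is usually much larger than $n^{-2}$.

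For (1), Peng, Tong and Huang [2] obtained the rate and some coefficients for a scalar parameter in an interval, and [1] is the multivariate sequel. Tsang [8] derived minimax lower bounds from Schrödinger ground states. Sudijono, Dobriban and Tchetgen Tchetgen [9] found an exact $n^{-4/3}$ term, with an Airy constant, for randomized experiments.

Least favorable submodels are due to Stein [10]. The integrability condition in Theorem 12 is the one that obstructs orthogonal parametrizations in Cox and Reid [11]. Describing a risk by a modulus follows Donoho and Liu [12].

The proofs borrow the van Trees inequality in the form of Gill and Levit [13], the Fefferman–Phong idea of testing a ground-state energy on balls [14], and the lifting of vector fields by Rothschild and Stein [15]. They also use families of limit operators in the spirit of [16], standard sub-Riemannian notions [17], and tame geometry [18], [19]. The main new statistical tool is Lemma 7, a risk bound whose error involves no derivative of the residual.

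### D. Notations

The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $w=n^{-1/2}$ and $\Gamma_R=[-R,R]^m$. For a set $A$, $A^{+r}$ is its closed $r$-neighborhood and $|A|$ is its volume. For a vector, $|z|_J^2=z^{\mathrm T}Jz$. The $L^q$ norm of a random variable is $\|\cdot\|_q$. A vector field acts on functions by $vf=v\cdot\nabla f$. Finally,

$$U=V^*-V,\qquad \mathcal D_E=\{\theta\in\mathcal D:U(\theta)\le E\},\qquad \mathcal S=\{\theta\in\mathcal D:U(\theta)=0\}.$$

## II. Preliminaries and Definitions

### A. The Regularity, Modulus and Degree

The model is defined on an open set $\Theta\subset\mathbb R^l$. All parameter sets are nonempty compact subsets of a fixed compact set $\mathcal C\subset\Theta$. We assume the following throughout.

**(A1)** The density is positive and $C^1$ in $\theta$. The score $s_\theta=\nabla_\theta\log p$ has mean zero, each of its moments is locally bounded in $\theta$, and $J=\mathbb E_\theta[s_\theta s_\theta^{\mathrm T}]$ is positive definite.

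**(A2)** The functions $J$, $g$ and $W$ are real analytic.

**(A3)** Let $S_n=\sum_js_\theta(x_j)$ and $G_n=n^{-1}J^{-1}S_n$. Some estimator satisfies $\hat\theta=\theta+G_n+R_n$ where, uniformly on $\mathcal C$,

$$\|R_n\|_q\le C_q/n\quad\text{for every }q<\infty,\qquad |\mathbb E_\theta[R_nG_n^{\mathrm T}]|\le C/n^2.$$

Condition (A3) is the classical expansion of the maximum likelihood estimator. There $R_n$ is a quadratic form in centered sample means plus a term of order $n^{-3/2}$, and a product of three centered sample means has expectation $O(n^{-2})$. In an exponential family with its mean parameter, $R_n=0$.

Let $v_1,\dots,v_k$ be the rows of $W^{1/2}\dot gJ^{-1}$, regarded as vector fields. Then $V=\sum_i|v_i|_J^2$.

Fix a finite union of closed boxes $\mathcal N\subset\Theta$ that contains $\mathcal C$ in its interior. Outside a neighborhood of $\mathcal N$, we modify $g$, $W^{-1/2}$ and the $v_i$ so that they are smooth and periodic on $\mathbb R^l$, with a large period. The resulting torus is $\mathbb T$.

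The ball $\mathcal B(\theta,h)$ is the set of points reached from $\theta$ in time at most $h$ along curves $\dot\gamma=\sum_ib_i(t)v_i(\gamma)$ with $|b(t)|\le1$.

**Definition 1 (Modulus).**

$$\omega_{\mathcal D}(w)=\inf\Big\{E+\frac{w^2}{h^2}:\ E\ge0,\ 0<h\le1,\ \mathcal B(\theta,h)\subset\mathcal D_E^{+w}\text{ for some }\theta\Big\}.\tag{3}$$

Thus a ball must fit inside the nearly worst part of $\mathcal D$, after that part is blurred at the statistical resolution $w$. Taking $\theta\in\mathcal S$ and $h=cw$ shows that $w^2\le\omega_{\mathcal D}(w)\le C$.

**Definition 2 (Degree).** *For $\theta\in\mathcal S$, let $d(\theta)$ be the least $j\ge1$ such that $v_{i_1}\cdots v_{i_j}V(\theta)\ne0$ for some indices $i_1,\dots,i_j\le k$. Put $d(\theta)=\infty$ if there is no such $j$. The degree is $d=\max_{\mathcal S}d(\theta)$.*

The maximum is attained because $d(\cdot)$ is upper semicontinuous. In sub-Riemannian geometry, $d(\theta)$ is called the nonholonomic order of $U$ at $\theta$.

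**Definition 3 (Transversality).** *The set $\mathcal D$ is transversal if, for each $\theta^*\in\mathcal S$, there are $\rho>0$ and a vector $z^0=\sum_{i\le k}\xi^0_iv_i(\theta^*)$ such that*

$$y+sz\in\mathcal D\quad\text{whenever}\quad y\in\mathcal D,\ \ |y-\theta^*|\le\rho,\ \ |z-z^0|\le\rho,\ \ 0\le s\le\rho.$$

This holds if $\mathcal S$ lies in the interior of $\mathcal D$. When $g(\theta)=\theta$, it holds for every convex body and every Lipschitz domain.

### B. Tame Sets and Nilpotent Coordinates

We call a set, a map or a finitely parametrized family *definable* if it is globally subanalytic. This includes all semialgebraic sets, and all sets cut out of a closed box by finitely many analytic inequalities. We use these facts from [18].

- Definability is preserved by Boolean operations and projections, and hence by first-order definitions.
- A definable subset of $\mathbb R$ is a finite union of points and intervals. Their number is bounded in a definable family.
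- One can choose a point definably from each member of a definable family of nonempty sets.
- A definable map on a cube is $C^1$ outside a closed definable null set.
- A positive definable function of $w$ is asymptotic to $cw^q$ as $w\downarrow0$, for some rational $q$.

The next two lemmas are proved in Appendix A.

**Lemma 4.** *(a) In a definable family of sets $A\subset\Gamma_R$, one has $|A^{+r}|\le C(\sigma(A)+r)$ for $0\le r\le1$. Here $\sigma(A)$ is the supremum of the side lengths of the cubes contained in $A$.*

*(b) In a definable family of maps $t$ from a cube of fixed size into the unit ball, each $t$ is $C^1$ with $|\nabla t|\le C$ on some open cube of side $c$.*

There is an $N$ such that, near $\mathcal N$, every iterated Lie bracket of the $v_i$ is a combination, with smooth coefficients, of brackets of length at most $N$. Indeed, the ring of analytic germs is Noetherian. So near each point, for some $j$, the brackets of length $j+1$ are combinations of shorter ones. Bracketing again gives the same for all longer brackets, and a partition of unity makes the statement global.

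Let $\mathbb G$ be the free nilpotent Lie group of step $N$ on $k$ generators. Choose a basis of its Lie algebra consisting of brackets, of lengths $\nu_1,\dots,\nu_m$, that begins with the generators. Exponential coordinates identify $\mathbb G$ with $\mathbb R^m$. Lebesgue measure is invariant under left and right translations, and the first $k$ coordinates add under the group law.

Let $\hat v_a$ be the left-invariant fields of this basis, and let $v_a$ be the corresponding brackets of $v_1,\dots,v_k$. The index $a$ runs up to $m$, and the index $i$ runs up to $k$. Define the time-one flow

$$\Phi_{\theta,h}(\xi)=\exp\Big(\sum_a\xi_ah^{\nu_a}v_a\Big)\theta.\tag{4}$$

It is analytic, hence definable, for $\theta\in\mathcal N$, $\xi\in\Gamma_R$ and small $h$.

**Lemma 5.** *For each $R\ge1$ there is $h_R\in(0,1]$ such that the following hold uniformly for $\theta\in\mathcal N$ and $h\le h_R$.*

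*(a) There are smooth fields $\tilde v_a$ on $\Gamma_R$ such that $\tilde v_a=\hat v_a+O(h)$ in every $C^j$ norm, and*

$$\tilde v_a(f\circ\Phi_{\theta,h})=h^{\nu_a}(v_af)\circ\Phi_{\theta,h}\quad\text{for all }f\in C^1.$$

*(b) The image under $\Phi_{\theta,h}$ of a cube of side $\rho$ in $\Gamma_R$ contains a ball $\mathcal B(\theta',ch)$, with $c=c(R,\rho)$. Conversely, $\mathcal B(\theta,h)$ contains a set $\Phi_{\theta',ch}(\Gamma_1)$.*

The Taylor series of $U\circ\Phi_{\theta,h}$ in $h$ is $\sum_r\frac1{r!}(\sum_a\xi_ah^{\nu_a}v_a)^rU(\theta)$. For finite $d$, keeping the powers up to $h^d$ gives

$$h^{-d}\,U\circ\Phi_{\theta,h}=T_{\theta,h}+O(h)\quad\text{in every }C^j(\Gamma_R),\tag{5}$$

uniformly in $\theta\in\mathcal N$. Here $T_{\theta,h}$ is a polynomial in $\xi$ of degree at most $d$.

**Definition 6 (Profiles).** *Let $d<\infty$, $h_j\to0$ and $\theta_j\to\theta^*\in\mathcal S$. Suppose that $T_{\theta_j,h_j}\to Q$, and that $(\mathcal D-\theta_j)/h_j\to\mathcal K$ in the Kuratowski sense. Put*

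$$\pi(\xi)=\sum_i\xi_iv_i(\theta^*),\qquad\Omega=\pi^{-1}(\operatorname{int}\mathcal K).$$

*We call $(\Omega,Q)$ a profile, and define*

$$\kappa=\inf_{(\Omega,Q)}\ \inf\Big\{\int_{\mathbb G}4\sum_i(\hat v_iu)^2+Qu^2:\ u\in C_c^\infty(\Omega),\ \int u^2=1\Big\}.\tag{6}$$

## III. Characterization of the Minimax Risk Under Weighted MSE

### A. Smoothed Residual Estimator

As in [1], we add a residual to an efficient estimator. Here the residual is smoothed at scale $w$ by a heavy-tailed kernel. Let $\zeta$ be independent of the data, with density $K(z)\propto(1+|z|^2)^{-l-2}$, and let $Y=\hat\theta+w\zeta$. For $\phi\in C^1(\mathbb T;\mathbb R^k)$, put

$$\hat g_\phi=g(\hat\theta)+\frac1nW^{-1/2}(\hat\theta)\int\phi(\hat\theta+wz)K(z)\,dz,\qquad\|\phi\|_\theta^2=\mathbb E_\theta|\phi(Y)|^2.\tag{7}$$

**Lemma 7.** *There is a constant $C$, independent of $n$ and $\phi$, such that for all $\theta\in\mathcal C$,*

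$$n^2\mathcal R(\theta,\hat g_\phi)\le nV(\theta)+\mathbb E_\theta\Big[\Big(|\phi|^2+2\sum_iv_i\phi_i\Big)(Y)\Big]+C\big(1+\|\phi\|_\theta+w\|\phi\|_\theta^2\big).\tag{8}$$

*Proof.* We first prove an approximate Stein identity: for $f\in C^1(\mathbb T)$,

$$\mathbb E_\theta[v_i(\theta)^{\mathrm T}S_n\,f(Y)]=\mathbb E_\theta[(v_if)(Y)]+O(\|f\|_\theta).\tag{9}$$

Let $F(y)=\mathbb Ef(y+w\zeta)$ and $F_2(y)=(\mathbb Ef(y+w\zeta)^2)^{1/2}$. The kernel satisfies $|\nabla^jK|\le C_jK$ and $K(z+y)\le C(1+|y|)^{2l+4}K(z)$. Hence

$$|\nabla^jF|\le C_jw^{-j}F_2,\qquad F_2(y')\le C(1+|y-y'|/w)^{l+2}F_2(y).$$

Since $|\hat\theta-\theta|\le Cw$ with probability at least $1/2$, we get $F_2(\theta)\le C\|f\|_\theta$. So if $y$ is any random point with $(y-\theta)/w$ bounded in every $L^q$, then

$$\|F_2(y)\|_q\le C_q\|f\|_\theta,\qquad\|\nabla^jF(y)\|_q\le C_{j,q}\,w^{-j}\|f\|_\theta.\tag{10}$$

Write $v=v_i(\theta)$, $s=s_\theta(x_1)$ and $y_1=\theta+G_n-J^{-1}s/n$. The point $y_1$ is independent of $s$. In the following chain, $\approx$ means equality up to $O(\|f\|_\theta)$:

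$$\begin{aligned}\mathbb E[v^{\mathrm T}S_nF(\hat\theta)]&\approx\mathbb E[v^{\mathrm T}S_nF(\theta+G_n)]=n\,\mathbb E[v^{\mathrm T}s\,F(y_1+J^{-1}s/n)]\\&\approx\mathbb E[v\cdot\nabla F(y_1)]\approx\mathbb E[v\cdot\nabla F(\hat\theta)]=\mathbb E[v\cdot\nabla f(Y)].\end{aligned}$$

Each approximation uses (10) and Hölder's inequality. The first also uses $\|S_n\|_q=O(1/w)$ and $\|R_n\|_q=O(w^2)$. The second is Taylor's formula, with $\mathbb Es=0$ and $\mathbb Ess^{\mathrm T}=J$. The third uses $\|\hat\theta-y_1\|_q=O(w^2)$.

Integration by parts in $\zeta$ gives

$$\mathbb E[(v_i(Y)-v)\cdot\nabla f(Y)]=-\mathbb E\Big[f(Y)\Big(\operatorname{div}v_i(Y)+\frac{v_i(Y)-v}{w}\cdot\nabla\log K(\zeta)\Big)\Big].$$

This is $O(\|f\|_\theta)$, because $\|Y-\theta\|_2\le Cw$. So (9) holds.

By Jensen's inequality, replacing the integral in (7) by $\phi(Y)$ can only increase the risk. The resulting estimator $\hat g$ satisfies

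$$nW^{1/2}(\theta)(\hat g-g(\theta))=\Sigma+\phi(Y)+Z_1+Z_2,\qquad\Sigma_i=v_i(\theta)^{\mathrm T}S_n,$$

where

$$Z_1=nW^{1/2}\big(\dot gR_n+\tfrac12\nabla^2g[G_n,G_n]\big)+O_{L^2}(w),\qquad Z_2=\big(W^{1/2}(\theta)W^{-1/2}(\hat\theta)-I\big)\phi(Y).$$

We have $\mathbb E|\Sigma|^2=nV$. By (A3) and the $O(n^{-2})$ bound on the third moments of $G_n$, both $\|Z_1\|_2$ and $\mathbb E[\Sigma\cdot Z_1]$ are bounded. By (10), $\|Z_2\|_2\le Cw\|\phi\|_\theta$. Expand the square and apply (9) to $\mathbb E[\Sigma\cdot\phi(Y)]$. This gives (8). □

Let $P\ge0$ be a Lipschitz function on $\mathbb T$. Let $\lambda_n(P)$ be the lowest eigenvalue of the elliptic operator

$$\frac4n\sum_iv_i^*v_i-\frac4{n^2}\Delta+P,\qquad v_i^*=-v_i-\operatorname{div}v_i.\tag{11}$$

Its ground state $u$ is positive and $C^2$.

**Theorem 8.** *Let $C_0w\le\varepsilon\le1/2$, and suppose that $\mathbb E_\theta P(Y)\le U(\theta)+\eta$ on $\mathcal D$, where $\eta\ge0$. Take $\phi_i=2(1-\varepsilon)v_i\log u$. Then*

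$$\delta_n(\mathcal D)\ge V^*-n\sup_{\mathcal D}\mathcal R(\theta,\hat g_\phi)\ge(1-\varepsilon)\lambda_n(P)-\eta-\frac{C}{n\varepsilon}.\tag{12}$$

*The constants $C_0,C$ do not depend on $P$ or $\mathcal D$. In particular, $P=0$ gives $\delta_n\ge-C/n$ for large $n$.*

*Proof.* Let $\varphi_i=2v_i\log u$, so that $\varphi_i^2+2v_i\varphi_i=4v_i^2u/u$. The eigenvalue equation becomes

$$|\varphi|^2+2\sum_iv_i\varphi_i=n(P-\lambda_n)-2\sum_i\varphi_i\operatorname{div}v_i-4w^2\frac{\Delta u}u.$$

With $\psi=\nabla\log u$ we have $\Delta u/u=\operatorname{div}\psi+|\psi|^2$. Integration by parts in $\zeta$ gives

$$\mathbb E\Big[-4w^2\frac{\Delta u}{u}(Y)\Big]=\mathbb E\big[4w\,\psi(Y)\cdot\nabla\log K(\zeta)-4w^2|\psi(Y)|^2\big]\le\mathbb E|\nabla\log K(\zeta)|^2\le C.$$

Substituting $\phi=(1-\varepsilon)\varphi$ in (8) therefore yields

$$n^2\mathcal R\le nV+n(1-\varepsilon)(\mathbb E_\theta P(Y)-\lambda_n)-\varepsilon(1-\varepsilon)\|\varphi\|_\theta^2+C(1+\|\varphi\|_\theta+w\|\varphi\|_\theta^2).$$

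If $C_0$ is large, the last two terms together are at most $C/\varepsilon$. Finally, $V+(1-\varepsilon)U\le V^*$ on $\mathcal D$. □

### B. Main Results

The results below are proved in Appendix A. The upper bounds on the risk are attained by the estimators of Theorem 8.

**Theorem 9 (Rate).** *For every definable family of parameter sets there are $c,C,n_0$ such that, for all members $\mathcal D$ and all $n\ge n_0$,*

$$c\,\omega_{\mathcal D}(n^{-1/2})-\frac Cn\ \le\ V^*-n\,r_n(\mathcal D)\ \le\ C\,\omega_{\mathcal D}(n^{-1/2}).\tag{13}$$

*For each fixed definable $\mathcal D$ there is a rational $\alpha\in[0,1]$ with $\omega_{\mathcal D}(w)\asymp w^{2\alpha}$. Consequently,*

$$r_n(\mathcal D)=\frac{V^*}n-\Theta(n^{-1-\alpha})\ \ \text{if }\alpha<1,\qquad r_n(\mathcal D)=\frac{V^*}n+O(n^{-2})\ \ \text{if }\alpha=1.$$

*If $\mathcal D$ is the closure of its interior, then $\alpha>0$.*

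**Theorem 10 (Exact constant).** *Let $\mathcal D$ be definable and transversal. If $d=\infty$, then $r_n(\mathcal D)=V^*/n+O(n^{-2})$. If $d<\infty$, then the constant (6) satisfies $0<\kappa<\infty$, and*

$$r_n(\mathcal D)=\frac{V^*}n-(\kappa+o(1))\,n^{-\frac{2d+2}{d+2}}.\tag{14}$$

*The estimator of Theorem 8 attains (14) when*

$$\varepsilon=h=n^{-\frac1{d+2}},\qquad P(y)=\min_{\theta\in\mathcal D}\big\{U(\theta)+h^{-3/2}|y-\theta|^2\big\},\tag{15}$$

*where the distance is taken in $\mathbb T$.*

**Corollary 11.** *(a) Suppose that $d=1$ and that, near $\mathcal S$, the definable set $\mathcal D$ is a domain with $C^1$ boundary. Then (14) holds with*

$$\kappa=a_{\rm Ai}\min_{\mathcal S}\Big(4\sum_i(v_iV)^2\Big)^{1/3},$$

*where $-a_{\rm Ai}=-2.338\ldots$ is the first zero of the Airy function.*

*(b) Suppose that $d=2$ and that $\mathcal S$ lies in the interior of the definable set $\mathcal D$. Then (14) holds with*

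$$\kappa=2\min_{\mathcal S}\operatorname{tr}H^{1/2},\qquad H_{ij}=-\tfrac12v_i^{\mathrm T}(\nabla^2V)v_j.$$

At first order, a $k$-dimensional submodel tangent to the $v_i$ at an interior worst point is as hard as the full model. The next theorem compares them at second order. In it, $V^*$ is always the maximum over $\mathcal D$.

**Theorem 12 (Submodels).** *Let $\mathcal D$ be definable.*

*(a) If $k=1$, there are curves $\mathcal M_n\subset\mathcal D$ with $V^*-nr_n(\mathcal M_n)\le C\omega_{\mathcal D}(n^{-1/2})$. If $\mathcal D$ is transversal and $d<\infty$, they can be chosen so that $r_n(\mathcal M_n)$ has the expansion (14).*

*(b) Suppose that, at every point of $\mathcal D$, the brackets of length at most $s$ span more than $j$ dimensions. Then, uniformly over any definable family of compact sets $\mathcal M\subset\mathcal D$ of dimension at most $j$,*

$$r_n(\mathcal M)\le\frac{V^*}n-c\,n^{-2+1/s}\quad\text{for large }n.$$

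*(c) Suppose that $\mathcal S=\{\theta^*\}$ is an interior point and that $H(\theta^*)$ is positive definite. A $k$-dimensional embedded analytic disc $\mathcal M\subset\mathcal D$, centered at $\theta^*$, with $r_n(\mathcal M)=r_n(\mathcal D)+o(n^{-3/2})$ exists if and only if*

$$[v_i,v_j](\theta^*)\in\operatorname{span}\{v_1(\theta^*),\dots,v_k(\theta^*)\}\quad\text{for all }i,j\le k.$$

### C. Examples

**Example 1 (Multinomial).** Take the trinomial model of [1], with $\theta=(p_1,p_2)$ and $p_1+2p_2\le1$. We also impose $p_1,p_2,p_3\ge1/10$, so that the model is regular on $\mathcal D$.

For $W=I$, the worst point is $(2/5,3/10)$, where $J^{-1}\nabla V=(0,0.06)$. Corollary 11(a) gives

$$r_n=\frac9{20n}-(\kappa+o(1))n^{-4/3},\qquad\kappa=a_{\rm Ai}(0.0144)^{1/3}\approx0.569.$$

For $q$ symbols with total squared error, on a neighborhood of the uniform distribution, Corollary 11(b) gives $\kappa=2(1-1/q)$. This agrees with the exact risk $(1-1/q)/(1+\sqrt n)^2$ on the whole simplex [20].

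**Example 2 (Mixed derivatives and cusps).** Observe $N(\theta,I_2)$, with $\theta=(x,y)$, $g(\theta)=\theta$ and $W=\frac12(1-U)I$. Then $V=1-U$.

First let $U=x^2y^2+x^6+y^6$ on the disc of radius $1/2$. The rows point along the axes, so the degree defined in [1] is $6$, and Theorem 4 of [1] predicts $n^{-7/4}$. Definition 2 gives $d=4$, so the true order is $n^{-5/3}$. That theorem therefore does not hold as stated.

Next let $U=x^q$ on $\{0\le x\le1/2,\ |y|\le x^p\}$, with positive integers $p,q$. The inradius of $\mathcal D_E^{+w}$ has order $E^{p/q}+w$, so $\alpha=q/(q+2p)$. Every rational number in $(0,1)$ has this form.

**Example 3 (Brackets and blurring).** Observe $N(\theta,I_3)$, with $\theta=(x,y,z)$, $g=(x,\ y+x^2z)$ and $W=\frac12(1-U)(\dot g\dot g^{\mathrm T})^{-1}$. Again $V=1-U$. The fields $v_1,v_2$ span the same planes as $\partial_x$ and $\partial_y+x^2\partial_z$.

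First let $U=z^2$ on the ball of radius $1/2$. Then $V$ is constant on the plane spanned by the rows at the origin. Nevertheless $z$ has nonholonomic order $3$ there, so $d=6$ and the second-order term has order $n^{-7/4}$.

Next let $U=z$ on the half of this ball where $z\ge0$. Now $d=3$, and transversality fails. Every ball $\mathcal B(\theta,h)$ near $\mathcal D$ has extent at least $ch^3$ in $z$, and the ball at the origin has extent at most $Ch^3$. Hence

$$\omega_{\mathcal D}(w)\asymp\inf_{E\ge 0}\big\{E+w^2(E+w)^{-2/3}\big\}\asymp w^{4/3}.$$

The second-order term has order $n^{-5/3}$, whereas the degree would suggest $n^{-8/5}$. So neither transversality in Theorem 10 nor the blurring in (3) can be omitted.

**Example 4 (No smaller model is as hard).** Observe $N(\theta,I_l)$ on a ball, with $l\ge3$. Estimate an abscissa together with the value of an unknown polynomial there:

$$g(\theta)=\Big(\theta_1,\ \sum_{j=2}^l\theta_j\theta_1^{j-2}\Big),\qquad W=(\dot g\dot g^{\mathrm T})^{-1}.$$

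Then $V\equiv2$, so $r_n(\mathcal D)=2/n+O(n^{-2})$. The fields span the same planes as $\partial_1$ and $\sum_{j\ge2}\theta_1^{j-2}\partial_j$. For $s\le l-1$, their brackets of length at most $s$ span $s+1$ dimensions. By Theorem 12(b), every definable submodel of dimension $j$, with $1\le j<l$, satisfies

$$r_n(\mathcal M)\le\frac2n-c\,n^{-2+1/j}.$$

The target has two coordinates, yet all $l$ dimensions are needed to match the risk at second order.

**Example 5 (Transfer learning).** As in the motivating problem of [1], let $g(\theta)=\theta$, and let $\mathcal D$ be the ball of radius $\rho$ around a source parameter at which $\nabla V\ne0$. For small $\rho$, the inradius of $\mathcal D_E^{+w}$ has order $\min(E,\rho)+w$. By (13), uniformly in small $\rho$ and large $n$,

$$\delta_n\asymp n^{-1/3}+\frac1{1+n\rho^2}.$$

A tighter similarity bound thus improves the order of the gain only when $\rho\ll n^{-1/3}$.

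## IV. Conclusion

For analytic models and subanalytic constraints, the order of the second-order minimax term is given by one modulus, which depends on the model only through its Fisher information. Under transversality, the exact term is a ground-state energy, and a smoothed residual estimator attains it. Lie brackets of the efficient directions play no role at first order. At second order they can change the exponent and rule out least favorable submodels. We have not determined the constant without transversality, or the $n^{-2}$ coefficient when $\alpha=1$.

## Appendix A: Full Proofs of the Main Results

We prove the geometric lemmas first, then the lower bounds on the risk, and then the upper bounds.

### A. Geometric Lemmas

We use the Chow–Rashevskii theorem on $\mathbb G$ in the following form [17, Ch. 3]. For each $\epsilon>0$, the points reached from $0$ by flows of $\hat v_1,\dots,\hat v_k$ in total time at most $\epsilon$ form a neighborhood of $0$. Moreover, some map $s\mapsto e^{s_m\hat v_{i_m}}\cdots e^{s_1\hat v_{i_1}}0$ has nonsingular differential at a point with $\sum_j|s_j|<\epsilon$.

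*Proof of Lemma 4.* (a) Erode, or dilate, $A$ successively by segments of length $2r$ in the $m$ coordinate directions. The intermediate sets form definable families, with $r$ as an extra parameter. So each axis-parallel line meets them in a bounded number of intervals, and each step changes the volume by at most $Cr$. The erosions end with the empty set if $2r>\sigma(A)$, which gives $|A|\le C\sigma(A)$. The dilations give $|A^{+r}|\le|A|+Cr$.

(b) On each axis-parallel line, each component of $t$ has a bounded number of monotone pieces. Hence $\int|\nabla t|\le C$. By Markov's inequality, for a large $C'$, the open definable set where $t$ is $C^1$ and $|\nabla t|<C'$ fills at least half of the cube. Apply (a) to this set. □

*Proof of Lemma 5.* (a) Put $Y_a=h^{\nu_a}v_a$. Then $[Y_a,Y_b]=\sum_e c_{ab}^eY_e$, where $c_{ab}^e$ is the structure constant of $\mathbb G$ plus $O(h)$ in every $C^j$ norm. Indeed, if $\nu_a+\nu_b\le N$, the relation of the free Lie algebra holds exactly. Otherwise the structure constant is zero, and the choice of $N$ gives coefficients of size $h^{\nu_a+\nu_b-\nu_e}=O(h)$.

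Let $Z=\sum_a\xi_aY_a$ and $\gamma(t)=e^{tZ}\theta$. The derivative $y=\partial_{\xi_a}\gamma$ solves $\dot y=(\nabla Z)y+Y_a(\gamma)$ with $y(0)=0$. Substitution shows that $y=\sum_eM_{ae}(t)Y_e(\gamma)$, where

$$\dot M_{ae}+\sum_{a',b}\xi_{a'}c^e_{a'b}(\gamma)M_{ab}=\mathbf 1\{a=e\},\qquad M(0)=0.$$

Thus $\partial_{\xi_a}\Phi_{\theta,h}=\sum_eM_{ae}(1)Y_e\circ\Phi_{\theta,h}$.

The same computation on $\mathbb G$, where the map corresponding to $\Phi$ is the identity, gives $\partial_{\xi_a}=\sum_e\hat M_{ae}\hat v_e$. So $\hat M$ is invertible. Comparing the two linear equations gives $M(1)=\hat M+O(h)$ in every $C^j$ norm. Take $\tilde v_e=\sum_a(M(1)^{-1})_{ea}\partial_{\xi_a}$.

(b) The fields $\tilde v_a$ are bounded. Curves that start at the center $\xi^1$ of the cube and follow them with bounded controls stay in the cube for a fixed time. By (a), the image of the cube contains both $\mathcal B(\theta',ch)$ and $\Phi_{\theta',ch}(\Gamma_1)$, where $\theta'=\Phi_{\theta,h}(\xi^1)$.

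For the converse, replace $\hat v_i$ by $\tilde v_i$ in the nonsingular composition of flows above. This changes the map by $O(h)$ in $C^1$, so for small $h$ its image contains a fixed cube. The map $\Phi_{\theta,h}$ sends this cube into $\mathcal B(\theta,h)$, and the previous paragraph applies. □

Define $\omega'_{\mathcal D}$ as in (3), with the sets $\Phi_{\theta,h}(\Gamma_1)$, $h\le h_1$, in place of the balls. It is definable. By Lemma 5(b), $\omega'_{\mathcal D}\asymp\omega_{\mathcal D}$ for small $w$, uniformly in $\mathcal D$.

**Lemma 13.** *Fix a definable family of parameter sets and numbers $L\ge1$, $R$ and $\rho$. Let $\theta\in\mathcal N$ and $h\le h_R$. If $\Phi_{\theta,h}$ maps a cube of side $\rho$ in $\Gamma_R$ into $\mathcal D_E^{+Lw}$, then $\omega_{\mathcal D}(w)\le E+Cw^2/h^2$.*

*Proof.* Choose $t(\xi)$ definably, with $|t|\le1$ and $\Phi_{\theta,h}+Lwt\in\mathcal D_E$. By Lemma 4(b), $t$ stays within $1/(2L)$ of a constant $t_0$ on a cube of side $c$. Lemma 5(b) then gives

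$$\mathcal B(\theta',c'h)+Lwt_0\subset\mathcal D_E^{+w/2}.$$

By Gronwall's inequality, curves with the same controls that start at $\theta'$ and at $\theta'+Lwt_0$ differ by $Lwt_0+O(Lwc'h)$ up to time $c'h$. After decreasing $c'$, we get $\mathcal B(\theta'+Lwt_0,c'h)\subset\mathcal D_E^{+w}$. □

**Lemma 14.** *Let $\mathcal D$ be transversal. Suppose that $h_j\to0$, $\theta_j\to\theta^*\in\mathcal S$ and $\mathcal K_j=(\mathcal D-\theta_j)/h_j\to\mathcal K$. Then, in the notation of Definitions 3 and 6:*

*(a) $\mathcal K+sz\subset\operatorname{int}\mathcal K$ for $s>0$ and $|z-z^0|<\rho$.*

*(b) The set $\pi^{-1}(\mathcal K)\setminus\Omega$ is null.*

*(c) For each compact $A\subset\Omega$ there is $c>0$ such that $\Phi_{\theta_j,h_j}(A)^{+ch_j}\subset\mathcal D$ for large $j$.*

*Proof.* If $y_j\in\mathcal K_j$ is bounded and $s>0$ is fixed, then for large $j$ the set $\mathcal K_j$ contains the ball of radius $s\rho$ around $y_j+sz^0$. Passing to the limit gives (a).

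Extend $\xi^0$ by zeros to a point of $\mathbb G$. By (a), the set in (b) is empty if $\xi^0=0$. Otherwise it meets each line parallel to $\xi^0$ at most once. This proves (b).

If $y\in\operatorname{int}\mathcal K$, then $y-sz^0\in\mathcal K$ for a small $s>0$. Choosing $y_j\to y-sz^0$ shows that a fixed neighborhood of $y$ lies in $\mathcal K_j$ for large $j$. Since $\Phi_{\theta_j,h_j}=\theta_j+h_j\pi+o(h_j)$ locally uniformly, (c) follows by compactness. □

### B. Lower Bounds on the Risk

**Lemma 15.** *Let $\tilde v_i$ be as in Lemma 5, let $\Gamma\subset\Gamma_R$ be open, and let $\Psi:\Gamma\to\mathcal D$ be $C^1$. Put $\tau_i=h^{-1}\tilde v_i\Psi$. If $u\in C_c^\infty(\Gamma)$ and $\int u^2=1$, then*

$$\delta_n(\mathcal D)\le\int\Big[U(\Psi)+\sum_i|\tau_i-v_i(\Psi)|_{J(\Psi)}^2\Big]u^2+\frac1{nh^2}\sum_i\int(2\tilde v_iu+\beta_iu)^2,\tag{16}$$

*where $|\beta_i|\le Ch(1+\max_j|\tau_j|)$. The right side also bounds $V^*-nr_n(\Psi(\operatorname{supp}u))$.*

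*Proof.* It suffices to consider bounded estimators, because replacing very large values by $0$ lowers the loss at every $\theta\in\mathcal D$. Give $\xi$ the prior $u^2$ and put $\theta=\Psi(\xi)$. Let $\mathcal L$ be the likelihood and let $\mathbf e=W^{1/2}(\theta)(\hat g-g(\theta))$.

For fixed data, $\int\operatorname{div}(\mathbf e_i\mathcal Lu^2\tilde v_i)\,d\xi=0$. Sum over $i$ and integrate over the data. Since the $i$-th row of $W^{1/2}\dot g$ is $v_i^{\mathrm T}J$, we obtain

$$\mathbb E[\mathbf e\cdot\Sigma]=\mathbb E\sum_iv_i^{\mathrm T}J\tau_i,\qquad\Sigma_i=\tau_i^{\mathrm T}S_n+\frac1h\Big(\frac{2\tilde v_iu}u+\beta_i\Big),$$

where

$$\beta_i=\operatorname{div}\tilde v_i+h\sum_j\big((\tau_j\cdot\nabla W^{1/2})W^{-1/2}\big)_{ji}.$$

The stated bound on $\beta_i$ holds because $\operatorname{div}\hat v_i=0$. The score has mean zero, so

$$\mathbb E|\Sigma|^2\le n\,\mathbb E\sum_i|\tau_i|_J^2+h^{-2}\sum_i\int(2\tilde v_iu+\beta_iu)^2.$$

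Now use $n\mathbb E|\mathbf e|^2\ge2\mathbb E[\mathbf e\cdot\Sigma]-n^{-1}\mathbb E|\Sigma|^2$, together with

$$\sum_i\big(2v_i^{\mathrm T}J\tau_i-|\tau_i|_J^2\big)=V-\sum_i|\tau_i-v_i|_J^2.\qquad\square$$

**Theorem 16.** *The right-hand inequality in (13) holds. If $\mathcal D$ is definable and transversal and $d<\infty$, then $\limsup n^{d/(d+2)}\delta_n\le\kappa<\infty$.*

*Proof.* Take $\theta,h,E$ with $\Phi_{\theta,h}(\Gamma_1)\subset\mathcal D_E^{+w}$ and $E+w^2/h^2\le2\omega'_{\mathcal D}(w)$. In particular, $w/h\le C$. Choose $t$ definably in all the parameters, with $|t|\le1$ and

$$\Psi=\Phi_{\theta,h}+wt\in\mathcal D_E.$$

By Lemma 4(b), $|\nabla t|\le C$ on a cube of side $c$. On this cube,

$$\tau_i=v_i(\Phi_{\theta,h})+O(w/h)=v_i(\Psi)+O(w/h).$$

Apply (16) with a translate of a fixed bump function supported in the cube. This gives $\delta_n\le E+Cw^2/h^2\le C\omega_{\mathcal D}(w)$.

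For the second statement, fix a profile $(\Omega,Q)$, a normalized $u\in C_c^\infty(\Omega)$ and $\eta>0$. Let $\Gamma\supset\operatorname{supp}u$ be a finite union of open cubes with closure in $\Omega$. Consider the set of small $h>0$ for which some $\theta\in\mathcal N$ satisfies

$$\Phi_{\theta,h}(\Gamma)\subset\mathcal D,\qquad U\circ\Phi_{\theta,h}\le h^d(Q+\eta)\ \text{ on }\Gamma.$$

By (5) and Lemma 14(c), this set contains $h_j$ for large $j$. It is definable, so it contains *every* sufficiently small $h$. Take $h=n^{-1/(d+2)}$, so that $1/(nh^2)=h^d$, and apply (16) with $\Psi=\Phi_{\theta,h}$. Then $\tau_i=v_i(\Psi)$, and

$$h^{-d}\delta_n\le\int\Big(4\sum_i(\hat v_iu)^2+Qu^2\Big)+\eta+o(1).$$

Taking the infimum gives $\limsup h^{-d}\delta_n\le\kappa$.

Finally, take $\theta_j=\theta^*$ with $d(\theta^*)=d$. The Taylor series before (5) then has no power of $h$ below $d$, so $T_{\theta^*,h}$ does not depend on $h$. A subsequence yields a profile with $0\in\mathcal K$. By Lemma 14(a), $\Omega\ne\emptyset$. Hence $\kappa<\infty$. □

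### C. Upper Bounds on the Risk

For a compactly supported probability measure $\mu$ on $\mathbb G$, define

$$I(\mu)=\sup_{\phi\in C^\infty(\mathbb G;\mathbb R^k)}\ -\int\Big(|\phi|^2+2\sum_i\hat v_i\phi_i\Big)d\mu.$$

This functional is convex and invariant under left translations. If $\mu=u^2d\xi$ with $u$ Lipschitz, integration by parts gives $I(\mu)=4\sum_i\int(\hat v_iu)^2$.

**Lemma 17.** *(a) If $I(\mu)<\infty$, then $\mu$ is absolutely continuous.*

*(b) Let $h=h_n\to0$ and $0\le\Lambda<\Lambda'$. Let $Q_n\ge0$ be continuous on $\mathbb T$, with $Q_n\ge\Lambda'$ outside a fixed compact subset of $\operatorname{int}\mathcal N$. Suppose that $u_n\in C^1(\mathbb T)$ satisfy*

$$\int u_n^2=1,\qquad\int4h^2\sum_i(v_iu_n)^2+Q_nu_n^2\le\Lambda.$$

*Then, along a subsequence, there are $\theta_n\in\mathcal N$ and random points $\xi_n$ in a fixed cube $\Gamma_R$ with the following properties. The $\xi_n$ converge almost surely to a point $\xi$, and the law $\mu$ of $\xi$ satisfies*

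$$I(\mu)+\limsup_n\mathbb E\,Q_n(\Phi_{\theta_n,h}(\xi_n))\le\Lambda'.\tag{17}$$

*Proof.* (a) The definition gives $|\int\hat v_if\,d\mu|\le I(\mu)^{1/2}\sup|f|$. The flow of $\hat v_i$ for time $s$ is a right translation, and it therefore moves $\mu$ by at most $|s|I(\mu)^{1/2}$ in total variation. By Chow's theorem and the triangle inequality, right translation of $\mu$ is continuous in total variation. So $\mu$ is a total-variation limit of its mollifications, which are absolutely continuous.

(b) Fix $\eta>0$ with $(1+\eta)\Lambda+\eta<\Lambda'$. Choose $\chi\in C_c^\infty(\mathbb G)$ and $\eta'>0$ such that $\int\chi^2=1$ and the function

$$\chi_1=\sum_i(\hat v_i\chi)^2+\eta'\mathbf 1_{\operatorname{supp}\chi}$$

satisfies $4(1+1/\eta)\int\chi_1\le\eta$. This is possible because the dilation $\xi_a\mapsto L^{\nu_a}\xi_a$ divides the energy of a normalized bump by $L^2$.

For $\theta\in\mathbb T$, write $\Phi=\Phi_{\theta,h}$ and $f_\theta=\chi\cdot(u_n\circ\Phi)$, and put

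$$\mathcal E(\theta)=\int\chi^2\Big[4(1+\eta)h^2\sum_i(v_iu_n)^2+Q_nu_n^2\Big]\circ\Phi\,d\xi+4\Big(1+\frac1\eta\Big)\int\chi_1\,(u_n^2\circ\Phi)\,d\xi.$$

For fixed $\xi$, the map $\theta\mapsto\Phi_{\theta,h}(\xi)$ is a diffeomorphism of $\mathbb T$ with Jacobian $1+O(h)$. Hence

$$\iint f_\theta^2\,d\xi\,d\theta\to1,\qquad\limsup\int\mathcal E(\theta)\,d\theta\le(1+\eta)\Lambda+\eta<\Lambda'.$$

So for large $n$ some $\theta_n$ satisfies $\mathcal E(\theta_n)<\Lambda'\int f_{\theta_n}^2$. Then $Q_n<\Lambda'$ somewhere within $O(h)$ of $\theta_n$. Hence $\theta_n\in\mathcal N$, and Lemma 5 applies.

Let $f_n$ be $f_{\theta_n}$ normalized in $L^2$, and let $\mu_n=f_n^2d\xi$. For large $n$ we have $\sum_i(\tilde v_i\chi)^2\le\chi_1$. Lemma 5(a) and the product rule then give

$$4\sum_i\int(\tilde v_if_n)^2+\int Q_n\circ\Phi_{\theta_n,h}\,d\mu_n\le\Lambda'.$$

For each fixed $\phi$, integration by parts and $\tilde v_i=\hat v_i+O(h)$ give

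$$-\int\Big(|\phi|^2+2\sum_i\hat v_i\phi_i\Big)d\mu_n\le4\sum_i\int(\tilde v_if_n)^2+O(h).$$

Pass to a subsequence along which $\mu_n$ converges weakly and $\int Q_n\circ\Phi_{\theta_n,h}\,d\mu_n$ converges. Take the limit, then the supremum over $\phi$, and apply Skorokhod's representation theorem. □

**Theorem 18.** *The left-hand inequality in (13) holds.*

*Proof.* Suppose not. Then for each $j$ there are $n\ge j$ and a member $\mathcal D$ of the family such that

$$\delta_n<\frac\omega j-\frac jn,\qquad\omega=\omega_{\mathcal D}(w).$$

Since $\delta_n\ge-C/n$, we have $n\omega\ge j(j-C)$. Put $E=\omega/\sqrt j$ and $h=(nE)^{-1/2}$. Then $h\to0$.

By Chebyshev's inequality there is a fixed $L\ge1$ with $\Pr_\theta(|Y-\theta|>Lw)\le1/16$. Choose a Lipschitz $P$ with $0\le P\le E$ that vanishes on $\mathcal D_E^{+Lw}$ and equals $E$ outside $\mathcal D_E^{+2Lw}$. Considering the cases $U(\theta)\le E$ and $U(\theta)>E$ separately shows that

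$$\mathbb E_\theta P(Y)\le U(\theta)+E/16\quad\text{on }\mathcal D.$$

For large $j$, (12) with $\varepsilon=1/2$ gives $\lambda_n(P)/2\le E/\sqrt j+E/16$. So $\lambda_n(P)\le E/4$.

Apply Lemma 17(b) to the normalized ground states, with $Q_n=P/E$, $\Lambda=1/4$ and $\Lambda'=1/2$. The sets

$$A_n=\{\xi\in\Gamma_R:\Phi_{\theta_n,h}(\xi)\in\mathcal D_E^{+2Lw}\}$$

belong to one definable family, and $\liminf\Pr(\xi_n\in A_n)\ge1/2$ by (17). Thus $\liminf\mu(A_n^{+r})\ge1/2$ for every $r>0$.

By absolute continuity there is $c_0>0$, independent of $r$, with $\liminf|A_n^{+r}|\ge c_0$. Lemma 4(a), with $r$ small, shows that $A_n$ contains a cube of fixed side for large $j$. Lemma 13 now gives

$$\omega\le E+Cw^2/h^2=(1+C)\,\omega/\sqrt j.$$

This is impossible for large $j$. □

**Theorem 19.** *Let $\mathcal D$ be definable and transversal with $d<\infty$, and let $h$ and $P$ be as in (15). Then $\liminf h^{-d}\lambda_n(P)$ is positive and at least $\kappa$.*

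*Proof.* Suppose that $h^{-d}\lambda_n(P)\le\Lambda<\Lambda'$ along a subsequence. Apply Lemma 17(b) to the normalized ground states, with $Q_n=h^{-d}P$. Write $y_n=\Phi_{\theta_n,h}(\xi_n)$ and $T_n=T_{\theta_n,h}$.

*Step 1: the limit domain.* If $Q_n(y)\le B$, a minimizer $\theta'\in\mathcal D$ in (15) satisfies

$$U(\theta')\le Bh^d,\qquad|y-\theta'|\le B^{1/2}h^{d/2+3/4}=o(h).\tag{18}$$

By (17), such a point $y$, with $B$ fixed, lies within $O(h)$ of $\theta_n$. After passing to a subsequence, $\theta_n\to\theta^*\in\mathcal S$ and $(\mathcal D-\theta_n)/h\to\mathcal K$. We may also assume that either $T_n$ converges, or $\|T_n\|\to\infty$ and $T_n/\|T_n\|$ converges. Here $\|\cdot\|$ is any norm on polynomials of degree at most $d$.

Put $q=\liminf Q_n(y_n)$. By Fatou's lemma,

$$I(\mu)+\mathbb Eq\le\Lambda'.\tag{19}$$

So $q<\infty$ almost surely, and (18) gives $\pi(\xi)\in\mathcal K$. By Lemmas 14(b) and 17(a), $\xi\in\Omega$ almost surely.

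*Step 2: the limit potential.* Fix such an outcome, and a subsequence along which $Q_n(y_n)\to q$. Let $\theta'$ be a minimizer in (15) for $y_n$. By Lemma 14(c) and (18), $\mathcal D$ contains the ball of radius $r=\min(ch,h^{d/2})$ around $\theta'$.

Since $U\ge0$ on this ball, Taylor's formula gives

$$r|\nabla U(\theta')|\le U(\theta')+Cr^2=O(h^d).$$

Also $|y_n-\theta'|=o(r)$ by (18). Therefore

$$0\le U(y_n)\le U(\theta')+o(h^d)\le P(y_n)+o(h^d).$$

By (5), it follows that $\liminf|T_n(\xi_n)|\le q$ almost surely.

Suppose that $\|T_n\|\to\infty$. The limit of $T_n/\|T_n\|$ is a nonzero polynomial, and its zero set is $\mu$-null. Then $|T_n(\xi_n)|\to\infty$ almost surely, which is a contradiction. Hence $T_n\to Q$, the pair $(\Omega,Q)$ is a profile, and $|Q(\xi)|\le q$ almost surely.

*Step 3: comparison with $\kappa$.* Let $\xi'$ be independent of $\xi$, with a smooth density. Take its support so close to $s\xi^0$ that $|\pi(\xi')-sz^0|\le s\rho/2$ and $|\xi'|\le Cs$.

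The group product $\xi'\xi$ has a smooth density. Its support is a compact subset of $\Omega$, by Lemma 14(a) and the additivity of $\pi$. Its information is at most $I(\mu)$, by convexity and left invariance. The square root of this density is Lipschitz, so by approximation it may be used in (6). Letting $s\to0$ and using (19), we obtain

$$\kappa\le I(\mu)+\mathbb EQ(\xi)\le\Lambda'.$$

This proves $\liminf h^{-d}\lambda_n(P)\ge\kappa$.

*Step 4: positivity.* Suppose that $h^{-d}\lambda_n(P)\to0$ along a subsequence. Choose $b_n\to\infty$ with $b_nh^{-d}\lambda_n(P)\le1$, and apply Lemma 17(b) to $b_nQ_n$ instead. Then $\mathbb EQ_n(y_n)\to0$, so $q=0$ almost surely.

Steps 1 and 2 give $Q(\xi)=0$ almost surely, and absolute continuity gives $Q\equiv0$. By (5), $h^{-d}U\circ\Phi_{\theta_n,h}\to0$ in $C^d$. Apply $j\le d$ of the fields $\tilde v_i$ at $\xi=0$. This yields

$$h^{j-d}\,v_{i_1}\cdots v_{i_j}U(\theta_n)\to0.$$

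Hence $d(\theta^*)>d$, which contradicts Definition 2. □

### D. Completion of the Proofs

*Proof of Theorem 9.* Theorems 16 and 18 give (13). For fixed $\mathcal D$, the function $\omega'_{\mathcal D}$ is definable and lies between $w^2$ and $C$. So it has order $w^{2\alpha}$ for a rational $\alpha\in[0,1]$. If $\mathcal D$ is the closure of its interior, then $\mathcal D_E$ contains a Euclidean ball for each $E>0$. Hence $\omega_{\mathcal D}(w)\to0$ and $\alpha>0$. □

*Proof of Theorem 10.* Let $d<\infty$. The potential (15) satisfies, on $\mathcal D$,

$$\mathbb E_\theta P(Y)\le U(\theta)+Ch^{-3/2}/n=U(\theta)+Ch^{d+1/2}.$$

Also $w=o(h)$ and $1/(nh)=h^{d+1}$. By (12), the estimator gains at least $(1-h)\lambda_n(P)-o(h^d)$. Theorems 16 and 19 now give (14), its attainment, and $0<\kappa<\infty$.

Let $d(\theta^*)=\infty$. Then $U\circ\Phi_{\theta^*,h}=O(h^j)$ for every $j$. By transversality, $\Phi_{\theta^*,h}$ maps a fixed small cube around $\xi^0$ into $\mathcal D$ for all small $h$. By Lemma 5(b), $\omega_{\mathcal D}(w)\le C_jh^j+Cw^2/h^2$ for every $j$. Hence $\alpha=1$, and Theorem 9 applies. □

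*Proof of Corollary 11.* Write $x=(\xi_1,\dots,\xi_k)$. If $\Omega$ and $Q$ depend only on $x$, the inner infimum in (6) equals the bottom of the Dirichlet spectrum of $-4\Delta_x+Q$. For one inequality, pass to the $x$-marginal of $u^2$, which does not increase $I$. For the other, multiply a trial function of $x$ by a bump that equals $1$ near $0$, dilated by $\xi_a\mapsto L^{\nu_a}\xi_a$, and let $L\to\infty$.

(a) Here $\nabla U(\theta^*)$ is an inward normal, and $b=(v_iU(\theta^*))_i$ is nonzero. So transversality holds with $z^0=\sum_ib_iv_i(\theta^*)$. In a profile with $\Omega\ne\emptyset$, the polynomial $Q$ is affine with linear part $b\cdot x$, and $Q\ge0$ on $\Omega$. Hence $\Omega=\{b\cdot x>c_1\}$ and $Q\ge b\cdot x-c_1$ for some $c_1$. Equality holds when $\theta_j=\theta^*$. The resulting Airy operator has ground-state energy $a_{\rm Ai}(4|b|^2)^{1/3}$.

(b) Here $\Omega=\mathbb G$. Since $\nabla U(\theta^*)=0$, the polynomial $Q$ is $x^{\mathrm T}Hx$ plus an affine function of $x$. It is nonnegative, so $Q=(x-x_0)^{\mathrm T}H(x-x_0)+c_1$ with $c_1\ge0$. The value $c_1=0$ occurs when $\theta_j=\theta^*$. The harmonic oscillator has ground-state energy $2\operatorname{tr}H^{1/2}$. □

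*Proof of Theorem 12.* (a) If $k=1$, then $\mathbb G=\mathbb R$, so the priors in the proof of Theorem 16 are supported on curves. Use the last statement of Lemma 15. For the exact constant, also use a diagonal argument and $r_n(\mathcal M_n)\le r_n(\mathcal D)$.

(b) Suppose that $\Phi_{\theta,h}(\Gamma_1)\subset\mathcal M^{+w}$. Decreasing $h$ by a constant factor, we may assume that it is small. By compactness, some $j+1$ of the fields $v_a$ with $\nu_a\le s$ are uniformly independent at $\theta$. Summing over these fields, define

$$\gamma(\eta)=\exp\Big(h^s\sum_a\eta_av_a\Big)\theta,\qquad\eta\in[-1,1]^{j+1}.$$

The image of $\gamma$ lies in $\Phi_{\theta,h}(\Gamma_1)$, and the least singular value of $\nabla\gamma$ is at least $ch^s$.

Choose $t$ definably, with $|t|\le1$ and $\gamma+wt\in\mathcal M$. By Lemma 4(b), $|\nabla t|\le C$ on some cube. If $ch^s>Cw$, then $\gamma+wt$ is an immersion of that cube, which contradicts $\dim\mathcal M\le j$. Hence $h\le Cw^{1/s}$ and $\omega_{\mathcal M}(w)\ge cw^{2-2/s}$. Apply (13) to $\mathcal M$, and use $\max_{\mathcal M}V\le V^*$.

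(c) The submodel $\mathcal M$ satisfies (A1)–(A3) in its own coordinates. For (A3), apply to $\hat\theta$ a smooth retraction onto a slightly larger disc, whose differential along that disc is the $J$-orthogonal projection, and use Taylor's formula.

The fields of the submodel are the tangential parts of the $v_i$. Its Cramér–Rao bound is therefore

$$V_{\mathcal M}=V-\sum_i|v_i^\perp|_J^2.$$

Agreement at first order forces the tangent space of $\mathcal M$ at $\theta^*$ to be the span of the $v_i(\theta^*)$. In that case, let $N_{ij}$ be the derivative of $v_i^\perp$ along $v_j(\theta^*)$. The matrix of Corollary 11(b) for the submodel is

$$(H_{\mathcal M})_{jj'}=H_{jj'}+\sum_iN_{ij}^{\mathrm T}JN_{ij'}.$$

The function $\operatorname{tr}H^{1/2}$ is strictly increasing on positive-definite matrices. So the second-order constants agree if and only if every $N_{ij}$ vanishes.

Choose affine coordinates $(x,z)$ centered at $\theta^*$, with $v_i(\theta^*)=\partial_{x_i}$. Write the span of the fields as $\{dz=\sum_ib_i(x,z)\,dx_i\}$, and write $\mathcal M=\{z=f(x)\}$. Then $b_i(0)=0$ and $\nabla f(0)=0$. The $N_{ij}$ all vanish exactly when

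$$\partial_i\partial_jf(0)=\partial_{x_j}b_i(0)\quad\text{for all }i,j.$$

Such an $f$ exists exactly when the right side is symmetric in $i$ and $j$. This is the stated condition on the brackets. □
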